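# The Sample Complexity of Maximum Likelihood in Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $d$-dimensional exponential family can be learned to total variation distance $\varepsilon$ from $O(d/\varepsilon^2)$ samples by a minimum distance estimator. The estimator used in practice is maximum likelihood, whose known finite-sample guarantees either impose regularity conditions or cover special families. We settle whether maximum likelihood also learns every exponential family: it does if and only if $d\le 2$.

Our main result is the worst-case error of maximum likelihood, up to absolute constants and for all values of the parameters. With $n$ samples, dimension $d$ and a domain of $M>d$ points, this error is
$$\min\Big\{1,\ \sqrt{\big(d+(d-2)_+\log(M/d)\big)/n}\Big\}$$
in both total variation and Hellinger distance. From dimension three on, maximum likelihood therefore needs $\Theta(\log(eM/d))$ times more samples than necessary.

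On arbitrary domains, we prove that the parametric rate holds for $d\le2$ with no assumptions. For $d=3$ we construct a fixed, correctly specified family in which the maximum likelihood estimator eventually exists, is unique, and is almost surely inconsistent.

## 1 Introduction

Exponential families include log-linear and maximum entropy models, Markov random fields, and many standard distributions over rankings. They are the setting in which the maximum likelihood estimator (MLE) is expected to behave best. The log-likelihood is concave, its maximizer matches the empirical moments, and the estimator is asymptotically efficient at every interior parameter.

Learning requires a sample size that can be fixed before the target is known. Such a bound exists for exponential families. The set on which one member has a larger density than another is a halfspace in the sufficient statistic, so the minimum distance estimator has total variation error $O(\sqrt{d/n})$ in every $d$-dimensional family (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 8). This leaves a basic question.

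> Does maximum likelihood learn every $d$-dimensional exponential family from a number of samples that depends only on $d$ and the accuracy? If not, how many samples does it need?

Le Priol et al. (2022) posed the lack of a general non-asymptotic bound for the MLE of an exponential family as an open problem. They use the KL-divergence from the truth to the estimate, and observe that its expectation is infinite for the MLE even in the categorical family. We study total variation, Hellinger distance and the KL-divergence in the other direction, for which that obstruction is absent. We do not address the part of their problem that concerns conjugate priors.

For these losses, sharp assumption-free bounds were known at two extremes: one-parameter families (Chernoff, 1952; Busa-Fekete et al., 2019) and the full categorical family (Agrawal, 2020). We determine the answer for every dimension and every domain size.

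### 1.1 Results and Techniques

**Concentration on finite domains.** We extend the one-parameter Chernoff bound to every dimension. The formal statement is Theorem 4.

**Informal Theorem 1.** *In a $d$-dimensional family on $M$ points, with probability $1-\delta$ the MLE satisfies $\mathrm{KL}(\hat P\|P)=O\big((d\log(eM/d)+\log(1/\delta))/n\big)$.*

The bound involves no parameter norm, feature range or condition number. We round the square roots of the probabilities to a grid. Each grid cell is a polyhedron in the log-density, and so contains a point specified by $d+1$ constraints. The rounding error is controlled by the concentration of the full categorical model, which avoids a factor $\log n$.

**Lower bounds.** The dependence on the domain is necessary (Theorem 8).

**Informal Theorem 2.** *For all $3\le d<M$, the worst-case number of samples that the MLE needs for expected total variation error $\varepsilon$ is $\Omega(d\log(eM/d)/\varepsilon^2)$.*

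On the domain $\{0,1\}^m$ with polynomially many features, the loss relative to the best estimator is thus a factor of order $m$. In the construction, two features allow the model to memorize one rare observation, which raises the log-likelihood by about $\log M$. Outcomes that are never observed make this gain available only if a third parameter moves, and that parameter distorts the probabilities of the common outcomes. On an infinite domain the same mechanism destroys consistency (Theorem 6).

**Informal Theorem 3.** *There is a three-dimensional exponential family, and a member with an outcome of probability $0.97$, such that the probability the MLE assigns to this outcome tends to zero almost surely.*

**Learning with two parameters.** Three dimensions are necessary for this failure (Theorem 9).

**Informal Theorem 4.** *In every exponential family of dimension at most two, on any domain, the MLE has squared Hellinger error $O(\log(2/\delta)/n)$ with probability $1-\delta$.*

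This cannot be proved by bounding the likelihood ratio, because memorization already occurs with two parameters. We show instead that memorization and distortion cannot happen together. A distortion fixes one linear functional of the parameter up to a factor of two. In the plane, the parameters that remain are dominated by two extreme ones, and two fixed functions cannot memorize a random observation.

**Open Problems.** Our lower bound uses specially designed features. It would be interesting to know whether the MLE loses more than a constant factor for Ising models at arbitrary temperature. We also do not know the tight dependence on the magnitude of the features when they are small integers.

### 1.2 Related work

The classical theory is due to Berk (1972) and Barndorff-Nielsen (1978), among others. Barron and Sheu (1991) treat particular bases of growing dimension. Finite-sample bounds are known under moment conditions (Kakade et al., 2010), under self-concordance (Ostrovskii and Bach, 2021), and in terms of feature ranges and parameter norms (Dudík et al., 2007). Hendrikx (2024) addresses the problem of Le Priol et al. for Gaussians. Sellke and Yin (2025) show that the expected value of $\mathrm{KL}(\hat P\|P)$ is monotone in the sample size.

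The use of upper brackets to control likelihood ratios is standard (Wong and Shen, 1995). A routine count of brackets gives the rate $d\log(nM)/n$ on finite domains. Theorem 4 replaces $\log(nM)$ by the optimal $\log(eM/d)$, and for $d=M-1$ it recovers the order of the bound of Agrawal (2020).

Inconsistent maximum likelihood estimators have a long history (Neyman and Scott, 1948; Bahadur, 1958; Ferguson, 1982; Le Cam, 1990). Those examples have a growing number of parameters or are not full exponential families. To our knowledge, Theorem 6 is the first example with i.i.d. data from a full exponential family of fixed dimension. Failures of the MLE in other models led to the $\rho$-estimators of Baraud et al. (2017), which attain squared Hellinger error $d/n$ here, up to a factor $\log n$. Our lower bounds show that such alternatives are needed even for exponential families.

## 2 Preliminaries and Notation

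Logarithms are natural, $x_+=\max\{x,0\}$, and $c,C$ denote positive absolute constants that may change between occurrences. Probabilities of events that may not be measurable are outer probabilities.

**Distances.** We write $\mathrm{TV}(P,Q)=\frac12\int|dP-dQ|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

**Exponential families.** The observations $X_1,\dots,X_n$ are i.i.d. from a member $P$ of a full exponential family with sufficient statistic $T:\mathcal X\to\mathbb R^d$. The fitted distribution does not depend on the parametrization, so in the analysis we take $P$ as the base measure:
$$A(\theta)=\log \mathbb E_P\, e^{\theta\cdot T},\qquad \Theta=\{\theta:A(\theta)<\infty\},\qquad f_\theta=\theta\cdot T-A(\theta),\qquad dP_\theta=e^{f_\theta}dP .$$
The true parameter is then $0$. The log-likelihood ratio $\ell(\theta)=\sum_i f_\theta(X_i)$ is concave, and $\ell(0)=0$. We do not assume that $T$ is minimal or integrable, or that $\Theta$ is open.

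**Maximum likelihood.** A *near-maximizer* is a point $\theta\in\Theta$ with $\ell(\theta)\ge\sup\ell-1$.

On a finite domain, the likelihood has a unique maximizer $\hat P$ over the closure of the family. It matches the empirical mean of $T$, and $\log(\hat P/P)$ is an affine function of $T$ on the support of $\hat P$ (Barndorff-Nielsen, 1978, Chapter 9). Consequently $\hat P$ is a limit of distributions $P_\theta$ along near-maximizers, and
$$n\,\mathrm{KL}(\hat P\|P)=\sup_{\theta}\ell(\theta).\tag{2.1}$$

Concavity lets us work on a single Hellinger sphere. Both lemmas of this section are proved in Appendix A.

**Lemma 1.** *Suppose a near-maximizer $\hat\theta$ has $nH^2(P_{\hat\theta},P)>t>0$. Then there is $\theta\in\Theta$ with $nH^2(P_\theta,P)=t$ and*
$$\ell(\theta)\ge \ell(s\theta)-1\quad\text{for all }s\in[0,1].\tag{2.2}$$
*In particular, $\ell(\theta)\ge-1$.*

### 2.1 Concentration Inequalities

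We use the following form of the Chernoff bound.

**Theorem 2** (Busa-Fekete et al., 2019, Section 3). *Let $(Q_\eta)$ be a one-parameter exponential family with statistic $T$, and let $\eta,\eta'$ be interior parameters. If $\bar T$ is the mean of $T$ over $n$ samples from $Q_\eta$, then*
$$\Pr\big[(\eta'-\eta)(\bar T-\mathbb E_{Q_{\eta'}}T)\ge0\big]\le e^{-n\,\mathrm{KL}(Q_{\eta'}\|Q_\eta)}.$$

The next lemma is a version, with weaker constants, of a result of Agrawal (2020).

**Lemma 3.** *If $P$ is supported on at most $M$ points and $P_n$ is the empirical distribution, then $\Pr[n\,\mathrm{KL}(P_n\|P)>3M+2s]\le e^{-s}$ for all $s\ge0$.*

We also use Bernstein's inequality and the Vapnik–Chervonenkis inequality for halfplanes (Devroye et al., 1996, Theorem 12.5). The latter says that, for $m$ i.i.d. points in $\mathbb R^2$, the empirical and true probabilities of all halfplanes agree within $\varepsilon$, except with probability $8(m+1)^3e^{-m\varepsilon^2/32}$.

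## 3 Concentration of the Likelihood Ratio on Finite Domains

**Theorem 4.** *Let $1\le d<M$. In every $d$-dimensional exponential family on at most $M$ points, for all $n$ and all $t\ge Cd\log(eM/d)$,*
$$\Pr\big[n\,\mathrm{KL}(\hat P\|P)>t\big]\le3e^{-t/16}.$$

Discard the points of probability zero. Let $V\subseteq\mathbb R^{\mathcal X}$ be the span of $1,T_1,\dots,T_d$, which has dimension at most $D=d+1\le M$. Define
$$b_x=\sqrt{nP(x)},\qquad y(f)_x=b_xe^{f(x)/2}\quad(f\in V).$$
In the Euclidean norm, $\|y(f_\theta)-b\|^2=nH^2(P_\theta,P)$. We first construct the brackets.

**Lemma 5.** *Let $t\ge D$ and $\eta=t/(1000M)$. There is a set $U$ of positive vectors with $\log|U|\le CD\log(eM/D)$ and the following property. For every $f\in V$ with $\|y(f)-b\|^2\le t$, some $u\in U$ satisfies $y(f)\le u\le y(f)+2\eta$ coordinatewise.*

**Proof.** Put $k_x=\lfloor(y(f)_x-b_x)/\eta\rfloor$ and consider
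$$\{g\in V:\ b_x+k_x\eta\le y(g)_x\le b_x+(k_x+1)\eta\ \text{ for all }x\}.$$
Each constraint is either vacuous or a bound on $g(x)$, so this is a closed polyhedron containing $f$. Let $g^*$ be its point of least norm, and set $u=y(g^*)+\eta$. This vector satisfies the required inequalities.

By convexity, $g^*$ is also the point of least norm in the affine subspace of $V$ cut out by the constraints active at $g^*$. At most $D$ of those equations define the subspace. Hence $u$ is determined by a set $I$ of at most $D$ points and integers $j_x\in\{k_x,k_x+1\}$ for $x\in I$. By Cauchy–Schwarz,
$$\sum_{x\in I}|j_x|\le\sqrt{Dt}/\eta+D\le1001M .$$
The number of such descriptions is at most $(eM/D)^D\,2^D\binom{1001M+D}{D}\le(CM/D)^{2D}$. ∎

**Proof of Theorem 4.** We have $\sup\ell\le n\,\mathrm{KL}(P_n\|P)$, so for $t\ge6M$ the claim follows from (2.1) and Lemma 3. Assume $t<6M$, and take the constant in the theorem large enough that $|U|\le e^{t/16}$ and $t\ge\max\{D,10\}$.

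Let $N_x$ be the number of occurrences of $x$, and put $a_x=\sqrt{N_x}$. For a positive vector $y$, define
$$\Phi(y)=\sum_x\big(2N_x\log(y_x/b_x)-y_x^2+b_x^2\big),$$
so that $\Phi(y(f_\theta))=\ell(\theta)$. For a fixed $u$, the inequality $(z/n)^n\le e^{z-n}$ gives
$$\mathbb E e^{\Phi(u)}=e^{n-\|u\|^2}\Big(\frac{\|u\|^2}{n}\Big)^n\le1,\qquad \mathbb E e^{\Phi(u)/2}=e^{(n-\|u\|^2)/2}\Big(\frac{u\cdot b}{n}\Big)^n\le e^{-\|u-b\|^2/2}.$$
By Markov's inequality, a union bound and Lemma 3, the following hold together with probability at least $1-3e^{-t/16}$:

1. $\Phi(u)\le t/2$ for all $u\in U$.
2. $\Phi(u)\le-t/4$ for all $u\in U$ with $\|u-b\|^2\ge t/2$.
3. $\|a-b\|^2\le n\,\mathrm{KL}(P_n\|P)\le3M+2t\le16M$.

Take any $\theta$ with $nH^2(P_\theta,P)\le t$. Let $y=y(f_\theta)$ and let $u$ be its bracket. Then
$$\|u-y\|\le \frac{t}{500\sqrt M}\le\frac{\sqrt t}{200},\qquad \|u-a\|\le2\sqrt t+4\sqrt M\le9\sqrt M .$$
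Using $\log z\le z-1$, $y\le u$ and $u_x-a_x^2/u_x\le2(u_x-a_x)$, we obtain
$$\Phi(y)-\Phi(u)\le2\sum_x(u_x-y_x)\Big(u_x-\frac{a_x^2}{u_x}\Big)\le4\|u-y\|\,\|u-a\|\le\frac t{10}.$$

If $nH^2(P_\theta,P)=t$, then $\|u-b\|^2\ge t/2$, so $\ell(\theta)\le-t/4+t/10<-1$. By Lemma 1, every near-maximizer therefore has $nH^2\le t$. On that set $\ell\le t/2+t/10$, and (2.1) completes the proof. ∎

## 4 Warm-up: An Inconsistent MLE with Three Parameters

The mechanism behind the lower bound is easiest to see on an infinite domain.

**Theorem 6.** *There is a three-dimensional exponential family on a countable set, with a member $P$ and an outcome $o$ of probability $P(o)=0.97$, for which the following holds almost surely. For all sufficiently large $n$, the likelihood has a unique maximizer, and every near-maximizer $\theta$ satisfies $P_\theta(o)\le97e^{-n^3/3}$.*

**Proof.** For $j\ge1$, let $K_j=\sqrt{1+\log j}$ and $p_j=K_j^{-1/5}-K_{j+1}^{-1/5}$. Then $\sum_jp_j=1$, and $p_j\le1/j$ by the mean value theorem. The family is defined as follows.

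| Outcome | Probability under $P$ | Statistic $T$ |
|---|---|---|
| $o$ | $0.97$ | $(0,0,0)$ |
| $w$ | $0.01$ | $(0,0,1)$ |
| $x_j$, $j\ge1$ | $0.01\,p_j$ | $(j!,\ (j!)^2,\ 0)$ |
| $y_j$, $j\ge1$ | $0.01\cdot2^{-j}$ | $j\cdot(j!,\ (j!)^2,\ -K_j)$ |

*The sample.* Let $J$ be the largest index for which $x_J$ is observed, and put $K=K_J$. The outcomes $x_j$ with $K_j\ge n^4$ have total probability at least $n^{-4/5}/200$. Hence none of them is observed with probability at most $\exp(-n^{1/5}/200)$. Some $y_j$ with $j>n$ is observed with probability at most $n2^{-n}$.

By the Borel–Cantelli lemma, almost surely for all large $n$ we have $K\ge n^4$, every observed $y_j$ has $j\le n<J$, and $o,w,x_1,x_2$ have all been observed.

These four outcomes have affinely independent statistics. The empirical mean of $T$ is therefore interior to the convex hull of the observed statistics. Since $A(\theta)\ge\max_i[\theta\cdot T(X_i)+\log P(X_i)]$, it follows that $\ell(\theta)\to-\infty$ as $\|\theta\|\to\infty$. The function $\ell$, extended by $-\infty$ outside $\Theta$, is upper semicontinuous by Fatou's lemma, and it is strictly concave on $\Theta$. It thus has a unique maximizer.

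*A parameter with large likelihood.* Take $\theta^\circ=(2K^2/J!,\ -K^2/(J!)^2,\ K)$. With $s_j=j!/J!$,
$$g_j:=\theta^\circ\cdot T(x_j)=K^2s_j(2-s_j).$$
So $g_J=K^2$, $0\le g_j\le2K^2/J\le1$ for $j<J$, and $g_j\le0$ for $j>J$. In every case $\theta^\circ\cdot T(y_j)=j(g_j-K_jK)\le0$. Since $p_Je^{K^2}\le e$,
$$e^{A(\theta^\circ)}\le0.98+0.01e^K+0.02e\le e^K .$$
In the sum $\sum_i\theta^\circ\cdot T(X_i)$, the observation $x_J$ contributes $K^2$. Each observed $y_j$ contributes at least $-n^2K$, and all other terms are nonnegative. For large $n$,
$$\ell(\theta^\circ)\ge K^2-n^3K-nK\ge K^2/2+1.\tag{4.1}$$

*Large likelihood forces a large third coordinate.* For every $\theta\in\Theta$ and every outcome $z$, we have $f_\theta(z)\le\log(1/P(z))$. Thus $f_\theta(o)\le1$, $f_\theta(w)\le5$ and $f_\theta(y_j)\le6j$. Because $f_\theta$ is affine in $T$,
$$f_\theta(x_j)=\tfrac1jf_\theta(y_j)+\big(1-\tfrac1j\big)f_\theta(o)+K_j\theta_3\le7+K_j\theta_3 .$$
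Summing over the sample gives $\ell(\theta)\le7n^2+nK(\theta_3)_+$. By (4.1), every near-maximizer has $\theta_3\ge K/(2n)-7n/K\ge n^3/3$. Finally, $P_\theta(o)=97e^{-\theta_3}P_\theta(w)\le97e^{-\theta_3}$. ∎

The true parameter here lies on the boundary of $\Theta$. This is unavoidable, since the MLE is consistent at each interior point. However, the interior members $P_{(0,-s,0)}$ converge to $P$ in total variation as $s\downarrow0$. For every large $n$, the same failure therefore occurs with probability at least $0.99$ at some interior parameter of this one family.

## 5 Learning Exponential Families by Maximum Likelihood

Let $\mathcal R_n(d,M)$ be the supremum of $\mathbb E\,\mathrm{TV}(\hat P,P)$ over all exponential families of dimension at most $d$ on at most $M$ points, and over all their members $P$. In all these families the parameter space is the whole of $\mathbb R^d$.

**Theorem 7.** *For all $n\ge1$ and $1\le d<M$,*
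$$\mathcal R_n(d,M)=\Theta\left(\min\left\{1,\sqrt{\frac{d+(d-2)_+\log(M/d)}{n}}\right\}\right),$$
*with absolute constants. The same holds with $H$ in place of $\mathrm{TV}$.*

**Proof.** Recall that $\mathrm{TV}\le H\le\min\{\sqrt2,\sqrt{\mathrm{KL}}\}$. For the upper bound, integrate the tail bound of Theorem 4 when $d\ge3$, and that of Theorem 9 below when $d\le2$. The lower bound is Theorem 8. ∎

### 5.1 The Lower Bound

**Theorem 8.** *For all $n\ge1$ and $1\le d<M$, we have $\mathcal R_n(d,M)\ge c\min\{1,\sqrt{d/n}\}$. If $d\ge3$, then*
$$\mathcal R_n(d,M)\ge c\min\big\{1,\sqrt{d\log(eM/d)/n}\big\}.$$

**Proof sketch.** We use about $d/2$ blocks of rare outcomes, each with two features of its own and total probability $1/n$. A constant fraction of the blocks receive exactly one observation. Memorizing these observations gains about $d\log(M/d)$ in log-likelihood. Unobserved outcomes tie all these gains to one shared parameter, which also controls the bias of a fair coin. Biasing the coin by $u$ costs about $nu^2$, so the MLE accepts a bias of order $\sqrt{d\log(M/d)/n}$. The full proof is in Appendix B. ∎

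Appendix B also shows that, for $d\ge4$, features with $O(\log(nM))$ bits suffice. A ridge or lasso penalty chosen independently of the features does not remove the loss.

### 5.2 Learning in Dimension at Most Two

**Theorem 9.** *Consider any exponential family of dimension at most two, on any measurable space, and any member $P$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every near-maximizer $\theta$ satisfies*
$$H^2(P_\theta,P)\le\frac{C\log(2/\delta)}n .$$

Taking $\delta=n^{-2}$ gives almost sure consistency. Hence the dimension in Theorem 6 is the smallest possible.

**Proof sketch.** By Lemma 1 it suffices to rule out parameters on the sphere $nH^2=t$. If each term of the log-likelihood is clipped at a constant, the sum is at most $-3t/4$ uniformly on this sphere. A parameter can thus win only through a few very large terms.

To each parameter we attach a level $L$, which measures the typical size of the log-density where $P_\theta$ and $P$ differ. Planar geometry shows that the large terms add at most $t/4+O(L)$, so a winning parameter has a large level. But then either many observations have log-density about $-L$, or shrinking the parameter slightly increases the likelihood. Both cases contradict (2.2). The full proof is in Appendix C. ∎

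## References

- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- R. R. Bahadur. Examples of inconsistency of maximum likelihood estimates. *Sankhyā*, 1958.
- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
- O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- A. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 1991.
- R. H. Berk. Consistency and asymptotic normality of MLE's for exponential models. *Ann. Math. Statist.*, 1972.
- R. Busa-Fekete, D. Fotakis, B. Szörényi and M. Zampetakis. Optimal learning of Mallows block model. *COLT*, 2019.
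- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.
- T. Ferguson. An inconsistent maximum likelihood estimate. *JASA*, 1982.
- H. Hendrikx. Investigating variance definitions for mirror descent with relative smoothness. arXiv:2404.12213, 2024.
- S. Kakade, O. Shamir, K. Sridharan and A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. *AISTATS*, 2010.
- L. Le Cam. Maximum likelihood: an introduction. *Int. Statist. Rev.*, 1990.
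- R. Le Priol, F. Kunstner, D. Scieur and S. Lacoste-Julien. Convergence rates for the MAP of an exponential family and stochastic mirror descent – an open problem. *AISTATS*, 2022. arXiv:2111.06826.
- J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.*, 2021.
- M. Sellke and S. Yin. On learning-curve monotonicity for maximum likelihood estimators. arXiv:2512.10220, 2025.
- W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Omitted Proofs of Section 2

**Proof of Lemma 1.** The map $r\mapsto A(r\hat\theta)$ is continuous on $[0,1]$ by dominated convergence. Hence so is
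$$H^2(P_{r\hat\theta},P)=2-2\exp\big(A(r\hat\theta/2)-A(r\hat\theta)/2\big).$$
Choose $r$ at which this equals $t/n$, and put $\theta=r\hat\theta$. For $s\in[0,1]$, the point $\theta$ lies between $s\theta$ and $\hat\theta$. Concavity gives $\ell(\theta)\ge\min\{\ell(s\theta),\ell(\hat\theta)\}\ge\ell(s\theta)-1$. ∎

**Proof of Lemma 3.** Let $Z$ be $m$ times the KL-divergence from the empirical law of $m$ Bernoulli trials to their true law. Applying Theorem 2 on each side of the true parameter gives $\Pr[Z>s]\le2e^{-s}$. Therefore $\mathbb Ee^{Z/2}\le3$ for every $m$.

Reveal the counts of the outcomes one at a time. Each count is binomial given the earlier ones. The chain rule writes $n\,\mathrm{KL}(P_n\|P)$ as the sum of the corresponding variables $Z$, of which there are at most $M-1$. Thus $\mathbb E\exp(n\,\mathrm{KL}(P_n\|P)/2)\le3^{M-1}$, and Markov's inequality finishes the proof. ∎

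## Appendix B. Proof of Theorem 8

**The categorical bound.** Take the family of all positive distributions on $d+1$ points, with $P$ uniform, so that $\hat P=P_n$. A centered count $Z$ has variance $v=nd/(d+1)^2$ and satisfies $\mathbb EZ^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|Z|\ge v/\sqrt{1+3v}$. Hence
$$\mathbb E\,\mathrm{TV}(P_n,P)=\frac{d+1}{2n}\,\mathbb E|Z|\ge c\min\{1,\sqrt{d/n}\}.$$

**Parameters.** Now let $d\ge3$, and set
$$k=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad m=\Big\lfloor\frac{M-2}{2k}\Big\rfloor,\qquad K=\min\Big\{\log m,\frac nk\Big\}.$$
Note that $k\ge d/4$ and $M/d\le m+2$. If $K<4096$, then $M/d$ or $n/d$ is bounded by an absolute constant, and the categorical bound already has the claimed order.

Assume $K\ge4096$. Then $kK/n\ge c\min\{1,d\log(eM/d)/n\}$. It suffices to prove a lower bound of order
$$u=\tfrac14\sqrt{kK/n}\le\tfrac14 .$$

Let $v_j=((2K)^j,(2K)^{2j})\in\mathbb R^2$ for $j\in[m]$. We use only the following property:
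$$\text{for each }J\text{ there is a linear functional equal to }K\text{ at }v_J\text{ and at most }1\text{ at every other }v_j.\tag{B.1}$$
The functional that maps $v_j$ to $Ks(2-s)$, where $s=(2K)^{j-J}$, has this property.

**The family.** The outcomes are $o_+$, $o_-$, and $x_{bj},y_{bj}$ for $b\in[k]$ and $j\in[m]$. The statistic takes values in $\mathbb R\times(\mathbb R^2)^k$, and $e_0$ is the unit vector of the first factor. Put $\lambda=\log(100nkm)$ and
$$T(o_\pm)=\pm\frac uKe_0,\qquad T(x_{bj})=v_j\text{ placed in block }b,\qquad T(y_{bj})=\lambda\big(T(x_{bj})-e_0\big).$$
Let $P(x_{bj})=1/(nm)$ and $P(y_{bj})=e^{-\lambda}$. These outcomes have total mass $\tau=(k+0.01)/n\le2k/n\le1/2$. Set $P(o_\pm)=(1-\tau)/2$.

**The sample.** Call a block *single* if exactly one observation is among its outcomes $x_{bj}$. Let $G$ be the number of single blocks, and $R$ the total number of observations of type $x$. Let $\Delta$ be the count of $o_+$ minus the count of $o_-$.

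Since $G\le k$ and $\mathbb EG=k(1-1/n)^{n-1}\ge k/e$, we have $\Pr[G\ge k/8]\ge0.27$. By Markov's and Chebyshev's inequalities, the event
$$G\ge k/8,\qquad R\le16k,\qquad|\Delta|\le4\sqrt n,\qquad\text{no }y_{bj}\text{ is observed}$$
has probability at least $0.27-\frac1{16}-\frac1{16}-0.01>\frac18$. We work on this event, on which $u|\Delta|\le\sqrt{kK}\le kK/64$.

**A parameter with large likelihood.** Define $\theta^\circ$ by setting $\theta_0^\circ=K$, using (B.1) at the observed point of each single block, and using zero in all other blocks. Then $\theta^\circ\cdot T(y_{bj})\le0$ for all $b,j$. Since $e^K\le m$,
$$e^{A(\theta^\circ)}\le\cosh u+\frac kn(e+1)+\frac{0.01}{n},\qquad\text{so}\qquad A(\theta^\circ)\le\frac{u^2}2+\frac{4k}n .$$
It follows that
$$\ell(\theta^\circ)\ge GK-u|\Delta|-\frac{nu^2}2-4k\ge kK\Big(\frac18-\frac1{64}-\frac1{32}-\frac1{1024}\Big)\ge\frac{kK}{16}.$$

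**Parameters with small first coordinate.** For any $\theta$, the outcomes $o_\pm$ give $A(\theta)\ge\log(1-\tau)\ge-4k/n$. The outcome $y_{bj}$ gives $A(\theta)\ge-\lambda+\lambda(\theta\cdot T(x_{bj})-\theta_0)$, that is,
$$\theta\cdot T(x_{bj})\le\theta_0+1+A(\theta)/\lambda .$$
If $|\theta_0|\le K/1024$, then, using $0\le n-R/\lambda\le n$,
$$\ell(\theta)\le\frac{u|\Delta|}{1024}+R\Big(\frac K{1024}+1\Big)-\Big(n-\frac R\lambda\Big)A(\theta)\le\frac{kK}{65536}+\frac{kK}{64}+20k\le\frac{kK}{32}.$$
This is less than $\ell(\theta^\circ)-1$. Every near-maximizer therefore has $|\theta_0|>K/1024$.

**Conclusion.** For a near-maximizer $\theta$, let $q'\le q$ be the two values $P_\theta(o_\pm)$. Then $r=q'/q\le e^{-u/512}$. With $p=P(o_\pm)\ge1/4$,
$$2\,\mathrm{TV}(P_\theta,P)\ge|q'-p|+r|q-p|\ge p(1-r)\ge cu .$$
The inequality passes to the limit $\hat P$, and it holds with probability at least $1/8$. ∎

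**Remark 10 (short features).** For $d\ge4$, take $k=\lfloor(d-1)/3\rfloor$ and $v_j=(1,j,j^2)$. Property (B.1) holds with the functional $v_j\mapsto K(1-(j-J)^2)$. Round $\lambda$ up to an integer, and decrease $u$ by at most a factor of two so that $u/K$ is a power of two. The proof is otherwise unchanged, and every feature has $O(\log(nM))$ bits.

**Remark 11 (penalties).** The proof uses only $\ell(\theta)\ge\ell(\theta^\circ)-1$, and $\theta^\circ$ ranges over a finite set. Multiplying $T$ by a large constant moves this set arbitrarily close to the origin. The lower bound for this family therefore persists under any fixed nonnegative penalty that tends to zero at the origin, including ridge and lasso.

**Remark 12 (KL-divergence in the plane).** Keep one block, with $m=M-1\ge3$ and $K=\log m$. Delete the outcomes $y_{bj}$ and the coordinate $e_0$, and merge $o_\pm$. For $n\ge2$ the block is single with probability at least $1/e$, and then $n\,\mathrm{KL}(\hat P\|P)\ge\log(M-1)-4$. Thus Theorem 9 does not extend to the KL-divergence.

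## Appendix C. Proof of Theorem 9

We show that some near-maximizer has $nH^2>t$ with probability at most $Ce^{-ct}$. It is enough to treat $t_0\le t\le n/300$, where $t_0$ is an absolute constant chosen last. The other values of $t$ follow by changing the constants, because the event shrinks as $t$ grows and is empty for $t\ge2n$.

Write $\nu=nP$ and $N=\sum_i\delta_{X_i}$, and denote integrals by $\nu f$ and $Nf$. We use the elementary bounds
$$\min\{z^2,1\}\le7(e^{z/2}-1)^2\quad(z\in\mathbb R),\qquad e^z\le7(e^{z/2}-1)^2\quad(z\ge1).\tag{C.1}$$

Let $S$ be a nonempty bounded subset of the sphere $\{\theta\in\Theta:\nu(e^{f_\theta/2}-1)^2=t\}$. We bound the probability that some $\theta\in S$ satisfies (2.2), with constants independent of $S$. The sphere is an increasing union of bounded sets, so Lemma 1 then gives the theorem.

**Step 1: coordinates.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). If $S$ spans the plane, choose two of its points whose absolute determinant is at least half the supremum over pairs in $S$. By Cramer's rule, every point of $S$ is a combination of them with coefficients in $[-2,2]$.

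Take the two corresponding functions $f_\theta$ as the new statistics $T_1,T_2$, and the coefficients as the new parameters. If $S$ spans a line, do the same with one point of at least half the supremal norm, and put $T_2=0$ and $\theta_2=0$. In both cases
$$S\subseteq[-2,2]^2,\qquad\nu\min\{T_i^2,1\}\le7t\quad(i=1,2).$$

Let $O=\{|T_1|>1\}\cup\{|T_2|>1\}$. For $\theta\in S$, write $g=\theta\cdot T$, $A=A(\theta)$ and $f=g-A$. Then
$$\nu(O)\le14t,\qquad|g|\le2\|\theta\|_\infty\ \text{ on }O^c,\qquad\nu(g^2\mathbf 1_{O^c})\le28\|\theta\|_\infty^2\,t.\tag{C.2}$$
Hence
$$n\min\{A^2,1\}\le2\nu\min\{g^2,1\}+2\nu\min\{f^2,1\}\le266t<n .$$
So $|A|\le1$ and $nA^2\le266t$. We claim that, for an absolute constant $C_1$,
$$t/4\le\nu(e^{g/2}-1)^2\le C_1t.\tag{C.3}$$
The upper bound follows from $e^{g/2}-1=e^{A/2}(e^{f/2}-1)+(e^{A/2}-1)$. For the lower bound, $e^{f/2}$ is the closest point to $e^{g/2}$ on the sphere of radius $\sqrt n$ in $L^2(\nu)$. That sphere contains the constant $1$, so $\|e^{f/2}-1\|\le2\|e^{g/2}-1\|$.

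By Fatou's lemma, the upper bound in (C.3) also holds on the closure $\bar S$.

**Step 2: the clipped likelihood.** Fix a constant $B\ge5$ with $14C_1e^{-(B-1)/4}\le1/32$, and put $\gamma=1/(16B)$. Let $E_1$ be the event that
$$|(N-\nu)(T_i\mathbf 1_{O^c})|\le\gamma t\quad(i=1,2),\qquad|(N-\nu)(O\cap\{T\in F\})|\le\gamma t$$
for every halfplane $F$ and for $F=\mathbb R^2$.

Bernstein's inequality gives the first two bounds, as well as $|(N-\nu)(O)|\le\gamma t/2$, except with probability $Ce^{-ct}$. Now condition on the value of $N(O)$, which is then at most $15t$. If it is positive, apply the Vapnik–Chervonenkis inequality to the observations in $O$, with $\varepsilon=\gamma t/(2N(O))$. This yields $\Pr[E_1^c]\le Ce^{-ct}$.

Let $f^B$ be $f$ clipped to $[-B,B]$. On $O^c$ we have $|f|\le5$, so $f^B=\theta\cdot T-A$ there. On $O$ we write $f^B=-B+\int_{-B}^B\mathbf 1\{f>s\}\,ds$. Since $(N-\nu)(O^c)=-(N-\nu)(O)$, the event $E_1$ implies
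$$|(N-\nu)f^B|\le5\gamma t+3B\gamma t\le t/4 .$$
Moreover $f^B\le2(e^{f/2}-1)$ pointwise, and $2\nu(e^{f/2}-1)=-t$. Thus, on $E_1$,
$$Nf^B\le-3t/4\qquad\text{for all }\theta\in S.\tag{C.4}$$

**Step 3: large values on a slab.** This is the step that fails in dimension three. For $w\in\mathbb R^2$, $j\in\mathbb Z$ and $\sigma\in\{\pm1\}$, let
$$S_{w,j,\sigma}=\{\theta\in\bar S:\ 2^j\le\sigma\,\theta\cdot w\le2^{j+1}\},\qquad W_{w,j,\sigma}=\sup_{\theta\in S_{w,j,\sigma}}N(\theta\cdot T-B+1)_+ ,$$
with $W_{w,j,\sigma}=0$ if the set is empty. This quantity is upper semicontinuous in $w$ and the observed statistics, and hence measurable.

If $S_{w,j,\sigma}$ is nonempty, the normalized points $\theta/(\sigma\,\theta\cdot w)$ form a compact subset of a line. Let $\theta',\theta''\in S_{w,j,\sigma}$ correspond to its two ends. Every $\theta\in S_{w,j,\sigma}$ is then a nonnegative combination of $\theta'$ and $\theta''$ whose coefficients sum to at most $2$.

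With $G=\max\{\theta'\cdot T,\theta''\cdot T\}$, it follows that $W_{w,j,\sigma}\le N(2G-B+1)_+$. By independence, (C.1) and (C.3),
$$\log\mathbb Ee^{W_{w,j,\sigma}/4}\le\nu\big(e^{G/2}\mathbf 1\{G>(B-1)/2\}\big)\le14C_1e^{-(B-1)/4}\,t\le t/32 .$$

We now average over slabs. Define a measure on $\mathbb R^2$ by
$$\omega(F)=\mathbf 1\{e_1\in F\}+\mathbf 1\{e_2\in F\}+\nu(O\cap\{T\in F\})/t .$$
Its total mass is at most $16$. The variable
$$Y=\sum_{\sigma}\sum_{j\in\mathbb Z}2^{-|j|}\int e^{W_{w,j,\sigma}/4}\,d\omega(w)$$
therefore has mean at most $96e^{t/32}$. The event $E_2=\{Y\le e^{t/16}\}$ fails with probability at most $96e^{-t/32}$.

**Step 4: the level of a parameter.** Put $c_0=1/20$. We claim that every $\theta\in S$ has a level $L\ge2$ such that
$$\omega\{w:\ c_0\le|\theta\cdot w|\le L\}\ge c_0e^{-L},\tag{C.5}$$
and, for the measure $d\rho=(e^{g/2}-1)^2d\nu$,
$$L=2\qquad\text{or}\qquad\rho(O\cap\{|g|\ge L\})\ge t/16.\tag{C.6}$$

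If $\|\theta\|_\infty\ge c_0$, take $L=2$. One of the atoms $e_1,e_2$ gives (C.5).

Otherwise, let $O'=O\cap\{|g|\ge c_0\}$. Since $(e^{z/2}-1)^2\le z^2$ for $|z|\le1$, (C.2) shows that the complement of $O'$ has $\rho$-measure at most $42c_0^2t\le t/8$. By (C.3), $\rho(O')\ge t/8$.

Let $L$ be the larger of $2$ and a median of $|g|$ under $\rho$ restricted to $O'$. Then (C.6) holds, and $\rho(O'\cap\{|g|\le L\})\ge t/16$. On the latter set the density of $\rho$ with respect to $\nu$ is at most $e^L$. Its $\nu$-measure is thus at least $te^{-L}/16$, which gives (C.5).

For each $w$ in the set in (C.5), the point $\theta$ lies in some $S_{w,j,\sigma}$ with $2^{-|j|}\ge c_0/L$. Also $(f-B)_+\le(g-B+1)_+$. Hence
$$Y\ge\frac{c_0^2e^{-L}}{L}\exp\big(N(f-B)_+/4\big).$$
On $E_2$ we conclude that, for an absolute constant $C_2$ and all $\theta\in S$,
$$N(f-B)_+\le t/4+C_2L.\tag{C.7}$$

**Step 5: no parameter on the sphere satisfies (2.2).** Work on $E_1\cap E_2$. Since $f=f^B+(f-B)_+-(-f-B)_+$, inequalities (C.4) and (C.7) give
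$$\ell(\theta)\le-t/2+C_2L-N(-f-B)_+ .\tag{C.8}$$
Suppose that $\theta\in S$ satisfies (2.2). Then $\ell(\theta)\ge-1$, so $L\ge(t/2-1)/C_2$. For $t_0$ large, this gives $L\ge2B+2\ge12$. By (C.6), one of two cases holds.

*Case $\rho(O\cap\{g\le-L\})\ge t/32$.* The density of $\rho$ is at most $1$ on this set, so its $\nu$-measure is at least $t/32$. By $E_1$ and $\gamma\le1/64$, it contains at least $t/64$ observations. Each has $-f-B\ge L-1-B\ge L/2$. Now (C.8) gives
$$\ell(\theta)\le-t/2+C_2L-Lt/128<-1$$
for $t_0$ large, a contradiction.

*Case $\rho(O\cap\{g\ge L\})\ge t/32$.* On this set the density of $\rho$ is at most $e^g\le e^{f+1}$, and $f\ge L-1$. Therefore
$$\nu\big(e^f\mathbf 1\{f\ge L-1\}\big)\ge t/100 .$$
Let $h=1/L$ and $\varphi(z)=(1-h)e^z+h-e^{(1-h)z}$. By convexity, $\varphi\ge0$. For $z\ge L-1$,
$$\varphi(z)\ge e^z\big(1-\tfrac1{12}-e^{-11/12}\big)\ge e^z/2 .$$
We have $\ell((1-h)\theta)=(1-h)\ell(\theta)-n\log\mathbb E_Pe^{(1-h)f}$. Applying (2.2) with $s=1-h$, and using $\nu e^f=n$, we get
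$$h\,\ell(\theta)+1\ge-n\log\mathbb E_Pe^{(1-h)f}\ge n-\nu e^{(1-h)f}=\nu\varphi(f)\ge t/200 .$$
So $\ell(\theta)\ge L(t/200-1)$. For $t_0$ large, this contradicts the bound $\ell(\theta)\le C_2L$ from (C.8).

Thus no $\theta\in S$ satisfies (2.2) on $E_1\cap E_2$, an event of probability at least $1-Ce^{-ct}$. ∎
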